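\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{A noisy perceptron can have exponentially many exponentially long-lived attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a perceptron whose $N$ inputs are its own past outputs, corrupted by independent Gaussian noise of variance $\sigma^2$. We prove that for $N\ge C(1+\sigma^2)$ a specially constructed weight vector gives at least $\exp[cN/(1+\sigma^2)]$ meta-stable attractors, each with a lifetime of at least $\exp(cN/\sigma^2)$. The constants are absolute, although $c$ is extremely small. For any fixed $\sigma\ge1$ and large $N$, no feed-forward network with output in $[-1,1]$ can improve either exponent by more than an absolute factor. One neuron with a delay line can therefore protect an extensive number of bits for an exponentially long time. The same lower bounds hold under parallel updating with a Toeplitz weight matrix, along an infinite sequence of sizes.
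\end{abstract}

\maketitle

\section{Introduction}

A feed-forward network becomes a sequence generator (SGen) when its output is returned to its input through a delay line \cite{ekkk,kkpe}. With noise in the loop, the dynamic rule is
\begin{equation}\label{rule}
S^t=O^t+\eta^t,\qquad O^t=F(S^{t-1},\dots,S^{t-N}),
\end{equation}
where $O^t$ is the output and the $\eta^t$ are independent Gaussian variables with mean zero and variance $\sigma^2$. For the perceptron-SGen, with the gain absorbed in the weights,
\begin{equation}\label{perc}
O^t=\tanh\Big(\sum_{j=1}^N J_jS^{t-j}\Big).
\end{equation}

Priel, Kanter and Kessler \cite{pkk} studied how the noise drives this system from one attractor to another. They took a weight vector with two Fourier components, each of which supports one attractor. Combining a reduced model with simulations, they obtained an escape time $a(N/\tau)\exp(b\tau N^{1/2})$ at a small reduced distance $\tau$ from the bifurcation. They expected their theory to extend to further attractors, provided that their number does not grow with $N$. Here we ask how far the number of attractors and their lifetime can be raised together, when the weights are chosen freely.

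Either quantity alone is easily made large. Equal positive weights on the delays divisible by $r$ split the perceptron into $r$ independent loops. At high gain these hold $2^r$ patterns, but each bit is protected by only $N/r$ inputs. When $r$ is proportional to $N$, the lifetime is no longer exponential. Multistability in delayed loops is well documented \cite{foss}, and the number of coexisting orbits can grow exponentially with the delay \cite{klinshov}. Such counts do not control the escape times.

The closest results concern networks with unrestricted wiring. Hillar and Tran \cite{ht} and Fiete, Schwab and Tran \cite{fst} found Hopfield networks with $\exp(c\sqrt N)$ noise-tolerant states. Chaudhuri and Fiete \cite{cf} obtained $\exp(cN)$ states with basins of linear radius. Their construction belongs to the line of reliable memories and expander codes \cite{taylor,ss}, and it rests on a sparse expander graph. A perceptron-SGen has couplings that depend only on the time difference, and translation-invariant graphs of bounded degree on a ring are not expanders \cite{ar}. The automata of G\'acs \cite{gacs} are translation invariant and store information at a constant density, but we know of no lifetime bound for them that is exponential in the size of the ring.

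We show that, despite this restriction, equation (\ref{perc}) allows both exponents to be linear in $N$ at every fixed noise level. To our knowledge this is the first such result for a single neuron or for a Toeplitz network.

In section \ref{prelim} we state the result and derive the limits obeyed by all networks. In section \ref{words} we construct exponentially many words that are almost fixed by one linear filter. Section \ref{correct} contains the main new step: filtering, followed by the erasure of doubtful letters, keeps the errors in these words at a small constant density. In section \ref{escape} this procedure is folded into one weight vector and the escape time is bounded. Section \ref{disc} contains a discussion.

\section{Preliminaries}\label{prelim}

The state of the SGen is the input vector $\vec S^t=(S^{t-1},\dots,S^{t-N})$. We say that the SGen has $M$ {\it meta-stable attractors of lifetime $t_*$} if there are disjoint Borel sets $\Omega_1,\dots,\Omega_M\subset\R^N$, and an initial vector for each $i$, from which
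\begin{equation}\label{life}
\Pr\big[\vec S^t\in\Omega_i\ \text{for all}\ 0\le t\le t_*\big]\ge\tfrac34 .
\end{equation}
The mean first passage time out of $\Omega_i$ is then at least $3t_*/4$.

\stmt{Theorem 1} {\it There are absolute constants $c,C>0$ with the following property. For every $\sigma>0$ and every $N\ge C(1+\sigma^2)$, some perceptron-SGen with $N$ inputs has $M$ meta-stable attractors of lifetime $t_*$, where
\begin{equation}\label{main}
M\ge\exp\Big(\frac{cN}{1+\sigma^2}\Big),\qquad t_*=\exp\Big(\frac{cN}{\sigma^2}\Big).
\end{equation}
Moreover, the probability in (\ref{life}) is at least $1-\exp(-cN/\sigma^2)$.}

\medskip
The opposite bounds follow from standard information-theoretic arguments.

\stmt{Proposition 2} {\it Let $F$ be any measurable function with values in $[-1,1]$. If the SGen (\ref{rule}) has $M\ge2$ meta-stable attractors of lifetime $t_*\ge N$, then}
\begin{equation}
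\ln M\le\tfrac23N\ln(1+\sigma^{-2})+1,\qquad t_*\le3N\exp(N/\sigma^2).
\end{equation}

\prf Choose the attractor uniformly at random. Each $S^t$, $t\ge0$, has second moment at most $1+\sigma^2$, and is Gaussian with variance $\sigma^2$ given the past. The mutual information between the choice and $\vec S^N$ is thus at most $\frac N2\ln(1+\sigma^{-2})$. By Fano's inequality it is at least $\frac34\ln M-\ln2$. This gives the first bound.

For any two histories, the densities $p,p'$ of the next value satisfy $\int\sqrt{pp'}\ge e^{-1/(2\sigma^2)}$. Integrating the last variable first, the densities of the next $N$ values satisfy $\int\sqrt{pp'}\ge e^{-N/(2\sigma^2)}$. Hence $\int\min(p,p')\ge\frac12e^{-N/\sigma^2}$. By coupling, the laws started from two initial vectors are within total variation distance $(1-\frac12e^{-N/\sigma^2})^j$ at time $jN$. By (\ref{life}) this is at least $\frac12$ for $j=\lfloor t_*/N\rfloor$, which gives the second bound. \eop

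We now fix the notation for the proof of Theorem 1. Put $\kappa=10^{-3}$. We choose a large integer $g$, and then a much larger integer $k$. Both are absolute constants. The growing parameter is a prime $L\equiv1\pmod{2g}$, assumed large compared with both. Set
\begin{equation}
n_0=\lfloor g^{-14}L\rfloor\ge\tfrac12g^{-14}L,\qquad n_1=g^3n_0 .
\end{equation}
These will be the tolerated numbers of wrong and of erased letters.

A {\it word} is an element $z=(z_s)$ of $(\R^k)^L$, with {\it sites} $s=0,\dots,L-1$. Euclidean norms are written $|\cdot|$ in $\R^k$ and $\|\cdot\|$ for words and sequences. An $L\times L$ matrix acts separately on each of the $k$ components of a word. The operator $1_A$ sets all sites outside $A$ to zero. Logarithms are natural.

\section{Properties of the stored words}\label{words}

\subsection{The filter and the alphabet}

Let $H$ be the group of non-zero $g$-th powers modulo $L$. It has even order, so $H=-H$. The projection on these Fourier components,
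\[
\Pi_{ss'}=\frac1L\sum_{\nu\in H}e^{2\pi i\nu(s-s')/L},
\]
is therefore real and symmetric. Its diagonal entries equal $\pi_0=(L-1)/(gL)\ge1/(2g)$. For $s\ne s'$ the sum over $\nu$ is an average of $g$ Gauss sums, so $|\Pi_{ss'}|\le L^{-1/2}$. Our filter is the circulant matrix
\begin{equation}\label{K}
K=I-\Pi/\pi_0,\qquad \|K\|\le2g,\quad\|K-I\|\le2g,\quad|K_{ss'}|\le2g/\sqrt L .
\end{equation}
The last bound includes the diagonal, which vanishes.

A delay line performs convolutions on $\Z$ rather than on a ring. Writing $K_{ss'}=K_{s-s'}$, with the index taken modulo $L$, we therefore define
\begin{equation}
\tilde K_j=K_j\max\{0,1-|j|/L\},\qquad (W_d)_{ss'}=\tilde K_{dL+s-s'}\quad(d=-1,0,1).
\end{equation}
The Fourier transform of $\tilde K$ is a convex combination of the eigenvalues of $K$, with weights given by the Fej\'er kernel. So convolution with $\tilde K$ has norm at most $2g$ on $\ell^2(\Z)$. The $W_d$ are its non-zero blocks, and
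\begin{equation}\label{W}
\sum_dW_d=K,\qquad W_d^{T}=W_{-d},\qquad\|W_d\|\le2g,\qquad|(W_d)_{ss'}|\le2g/\sqrt L .
\end{equation}

The letters come from a lattice. The Conway--Thompson theorem \cite{mh} provides, in every dimension $k$, a self-dual lattice $\Gamma$ whose non-zero vectors have squared length at least $(1-o(1))k/(2\pi e)$. For large $k$ this exceeds $k/20$. Put $\Lambda=\Gamma/\sqrt5$. This lattice has covolume $5^{-k/2}$, and its points are at least $\sqrt k/10$ apart. The alphabet is the finite set
\begin{equation}
\cA=\{a\in\Lambda:\ (1-\kappa)k\le|a|^2\le(1+\kappa)k\}.
\end{equation}
For $0<\lambda\le2$, Poisson summation gives
\begin{equation}\label{theta}
\sum_{a\in\Lambda}e^{-\lambda|a|^2/2}=\Big(\frac{10\pi}\lambda\Big)^{k/2}\sum_{b\in\sqrt5\,\Gamma}e^{-2\pi^2|b|^2/\lambda}\le2\Big(\frac{10\pi}\lambda\Big)^{k/2}.
\end{equation}
Indeed, the points $b$ are at least $\sqrt k/2$ apart. By packing, at most $(2j+3)^k$ of them have $j\le2|b|/\sqrt k<j+1$, and $\sum_{j\ge1}[(2j+3)e^{-\pi^2j^2/4}]^k<1$.

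\subsection{A Gaussian ensemble}

The essential property below is (iii). It says that the filter disperses the error caused by erasing any small set of sites. Such an error is specified by only $L$ bits, whereas the word carries of order $kL$ random bits. For large $k$ a union bound therefore covers all erasures.

\stmt{Lemma 3} {\it There is a set $\cC$ of at least $e^{kL/3}$ words in $(\cA\cup\{0\})^L$ such that every $z\in\cC$ has the following properties.
\begin{enumerate}
\item[(i)] $\|Kz-z\|\le g^{-8}\sqrt{kL}$.
\item[(ii)] $z_s=0$ on at most $n_0/2$ sites.
\item[(iii)] $\|1_BW_d1_Az\|\le g^{-4}\sqrt{kn_1}$ for all $d$ and all sets $A,B$ of at most $n_1$ sites.
\item[(iv)] $z$ differs on at least $L/2$ sites from every cyclic shift of every other word of $\cC$.
\end{enumerate}}

\prf Draw $x\in\Lambda^L$ with probability
\begin{equation}
\cZ^{-1}\exp\big(-\tfrac12\ip x{\Sigma^{-1}x}\big),\qquad\Sigma=(I+g^{20}\Pi)^{-1}.
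\end{equation}
Let $z$ be obtained from $x$ by replacing the entries outside $\cA$ by zero.

We use a standard consequence of Poisson summation \cite{ban}. The sum of a Gaussian over a shifted lattice is a Fourier series in the shift, with positive coefficients. It is thus largest at zero shift, where it is at least the Gaussian integral divided by the covolume. This gives
\begin{equation}\label{sub}
\cZ\ge(10\pi)^{kL/2}e^{-\omega kL},\qquad E\,e^{\ip yx}\le e^{\ip y{\Sigma y}/2}\le e^{\|y\|^2/2}\quad\text{for all }y,
\end{equation}
where $\omega=\ln(1+g^{20})/(2g)$. We take $g$ so large that $\omega\le\kappa^2/16$.

{\it Property (ii).} Fix $x_s=a$. Minus the exponent of the weight is $|a|^2/2$ plus a non-negative quadratic function of the other sites, whose quadratic part does not depend on $a$. By the same fact about shifts,
\[
\Pr[x_s=a]\le e^{-|a|^2/2}\Pr[x_s=0].
\]

The events $\{1_Ax=0\}$ are positively correlated. This is an inequality of Regev and Stephens-Davidowitz \cite{rsd}, whose proof we recall. The indicator of each event is an average of functions $\cos\ip yx$. If $x'$ is an independent copy of $x$, the covariance of $\cos\ip yx$ and $\cos\ip{y'}x$ equals
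\[
2E[\varphi(x+x')\varphi(x-x')],\qquad\varphi(u)=\sin(\ip yu/2)\sin(\ip{y'}u/2).
\]
The vectors $x\pm x'$ range over all pairs in a common coset of $2\Lambda^L$, and the Gaussian weight factorizes in these variables. The expectation is thus a sum of squares.

By cyclic symmetry it follows that $\Pr[x_s=0]^L\le\Pr[x=0]=1/\cZ$. Hence
\begin{equation}
\Pr[x_s=a]\le e^{\omega k}(10\pi)^{-k/2}e^{-|a|^2/2}.
\end{equation}
Let $\theta=1\pm\kappa$. On the corresponding tail of $|a|^2$ we have $e^{-|a|^2/2}\le e^{(1-\theta)k/2}e^{-|a|^2/(2\theta)}$. Equation (\ref{theta}) with $\lambda=1/\theta$, and the inequality $\theta e^{1-\theta}\le e^{-\kappa^2/4}$, now give
\begin{equation}\label{atyp}
\Pr[x_s\notin\cA]\le4e^{\omega k-\kappa^2k/8}\le4e^{-\kappa^2k/16}.
\end{equation}
For large $k$, Markov's inequality shows that (ii) fails with probability below $1/6$.

{\it Property (i).} By (\ref{sub}) the covariance of $x$ is at most $\Sigma$. So
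\[
E\|Kx-x\|^2\le4g^2E\|\Pi x\|^2\le4g^{-19}kL .
\]
Equation (\ref{sub}) also gives $E|x_s|^4=O(k^2)$. With (\ref{atyp}) and the Cauchy--Schwarz inequality, $E\|x-z\|^2=O(kLe^{-\kappa^2k/32})$. Thus $E\|Kz-z\|^2\le9g^{-19}kL$ for large $k$, and (i) fails with probability at most $9g^{-3}<1/6$.

{\it Property (iii).} Fix $A,B,d$ and put $V=1_BW_d1_A/(2g)$. By (\ref{W}) this $L\times L$ matrix has $\|V\|\le1$ and $\mathrm{tr}\,VV^T\le n_1^2/L$. For a standard Gaussian word $y$, equation (\ref{sub}) yields
\[
E\,e^{\|Vx\|^2/4}=E\,e^{\ip y{Vx}/\sqrt2}\le E\,e^{\|V^Ty\|^2/4}=\det(I-\tfrac12VV^T)^{-k/2}\le e^{kn_1^2/(2L)}.
\]
Since $\frac12g^{-11}\le n_1/L\le g^{-11}$ and $g\ge16$,
\[
\Pr\big[\|1_BW_d1_Ax\|>g^{-4}\sqrt{kn_1}\big]\le\exp\Big[-kn_1\Big(\frac{g^{-10}}{16}-\frac{g^{-11}}2\Big)\Big]\le\exp\Big(-\frac{kL}{64g^{21}}\Big).
\]
There are at most $3\cdot4^L$ choices of $A,B,d$. For $k\ge200g^{21}$ the total probability is below $1/6$. The bound passes from $x$ to $z$, because $1_Az=1_{A'}x$ for a subset $A'$ of $A$.

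{\it Property (iv).} By (\ref{theta}) and (\ref{sub}), the probability that $x$ takes prescribed values on a given set of at least $L/3$ sites is at most $2^L(10\pi)^{-kL/6}e^{\omega kL}$. Note that $\frac16\ln(10\pi)>0.57$. Summing over sets and shifts, the probability that $x$ agrees with some shift of a given word on at least $L/3$ sites is at most $e^{-kL/2}$.

The words $x$ that yield (i)--(iii) have total probability at least $\frac12$. We can thus select greedily at least $\frac12e^{kL/2}$ of them, any two agreeing on fewer than $L/3$ sites under every shift. Passing from $x$ to $z$ adds at most $n_0$ agreements. \eop

\section{Correction of errors}\label{correct}

\subsection{An auxiliary model}

We filter the current word, obtaining a field $h$. At each site we then output the letter close to $h_s$, or zero if there is none. In order to average out strong noise later on, we let this decision use $m$ fields $h^1,\dots,h^m$, where $m\ge1$ is arbitrary.

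For $a\in\cA$ and $y\in\R^k$ put
\[
D_a(y)=\sum_{j=1}^k\min\{(y_j-a_j)^2,k\},\qquad\text{so that}\quad\min\{|y-a|^2,k\}\le D_a(y)\le|y-a|^2 .
\]
Let $\psi$ equal $1$ below $\kappa^2k$ and $0$ above $2\kappa^2k$, and be linear in between. The decision rule is
\begin{equation}\label{Phi}
\Phi(h^1,\dots,h^m)_s=\sum_{a\in\cA}a\,\psi\Big(\frac1m\sum_{q=1}^mD_a(h^q_s)\Big).
\end{equation}

Fix $z\in\cC$. A word $Y$ is {\it near} $z$ if
\begin{equation}\label{near}
Y_s=z_s-f_sz_s+e_s+\xi_s ,
\end{equation}
where the three kinds of error are restricted as follows:
\begin{itemize}
\item the erasures $f_s\in[0,1]$ are non-zero on at most $n_1$ sites;
\item the wrong letters $e_s$ satisfy $|e_s|\le2\sqrt k$ and are non-zero on at most $n_0$ sites;
\item the remainder satisfies $\|\xi\|\le g^{-9}\sqrt{kL}$.
\end{itemize}
A field $h=z+u$ is {\it admissible} if
\begin{align}
&\|1_Bu\|\le\kappa\sqrt{kn_1}\quad\text{for every set $B$ of at most $n_1$ sites},\label{ad1}\\
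&\ip{u_s}{z_s}<-\kappa k\quad\text{on at most $n_0/4$ sites}.\label{ad2}
\end{align}

\stmt{Lemma 4} {\it (a) If $Y^{-1},Y^0,Y^1$ are averages of words near $z$, then $\sum_dW_dY^d$ is admissible.

(b) If $h^1,\dots,h^m$ are admissible, then $\Phi(h^1,\dots,h^m)$ is near $z$, with $\xi=0$.}

\prf (a) We prove the bounds (\ref{b1}) and (\ref{b2}) below. Both are preserved by averaging, so we may assume that each $Y^d$ is near $z$. Then
\[
u=u^0+\sum_dW_d(e^d-f^dz),\qquad u^0=Kz-z+\sum_dW_d\xi^d .
\]
By (i) and (\ref{W}), $\|u^0\|\le7g^{-8}\sqrt{kL}\le10g^{-1}\sqrt{kn_0}$.

Each $f^d$ is a convex combination of indicators of subsets of its support, so (iii) applies to $f^dz$. Also $\|W_de^d\|\le4g\sqrt{kn_0}$. For $|B|\le n_1$ we obtain
\begin{equation}\label{b1}
\|1_Bu\|\le10g^{-1}\sqrt{kn_0}+3g^{-4}\sqrt{kn_1}+12g\sqrt{kn_0}\le25g^{-1/2}\sqrt{kn_1}.
\end{equation}
This is (\ref{ad1}) for large $g$.

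For (\ref{ad2}) we move the filter to the other side of the scalar product. Let $y$ be $e^d$ or $f^dz$. It is supported on a set $A$ of at most $n_1$ sites, and $\|y\|\le2\sqrt{kn_1}$. For $|B|\le n_0$, property (iii) gives
\[
|\ip{W_dy}{1_Bz}|=|\ip y{1_AW_{-d}1_Bz}|\le2g^{-4}kn_1=2g^{-1}kn_0 .
\]
This holds whatever the wrong letters are. There are six such terms, and $|\ip{u^0}{1_Bz}|\le20g^{-1}kn_0$. Therefore
\begin{equation}\label{b2}
|\ip u{1_Bz}|\le32g^{-1}kn_0 .
\end{equation}
If (\ref{ad2}) failed, we could take a set $B$ of offending sites with $n_0/4<|B|\le n_0$. This contradicts (\ref{b2}) when $g\ge128/\kappa$.

(b) Write $h^q=z+u^q$, and let $\psi_{s,a}$ be the coefficient of $a$ in (\ref{Phi}). If $\psi_{s,a}>0$, then $D_a(h^q_s)<4\kappa^2k$ for more than half of the indices $q$. For these indices
\begin{equation}\label{close}
|h^q_s-a|<2\kappa\sqrt k .
\end{equation}
Since the letters are at least $\sqrt k/10$ apart, at most one coefficient is positive at each site.

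Put $e_s=\sum_{a\ne z_s}\psi_{s,a}a$, so that $|e_s|\le2\sqrt k$. Put $f_s=1-\psi_{s,z_s}$ if $z_s\ne0$, and $f_s=0$ otherwise. If $f_s>0$, then $m^{-1}\sum_q|u^q_s|^2>\kappa^2k$. By (\ref{ad1}) this happens on fewer than $n_1$ sites.

Suppose that $e_s\ne0$ and $z_s\ne0$. Then (\ref{close}) holds for a letter $a\ne z_s$ and more than half of the indices $q$. The two letters have almost equal length, so
\[
\ip{a-z_s}{z_s}=\tfrac12\big(|a|^2-|z_s|^2-|a-z_s|^2\big)\le\kappa k-\frac k{200}=-4\kappa k .
\]
By (\ref{close}), $\ip{h^q_s-a}{z_s}<3\kappa k$, and hence $\ip{u^q_s}{z_s}<-\kappa k$ for these $q$. Counting the pairs $(s,q)$ with (\ref{ad2}), there are at most $n_0/2$ such sites. By (ii), at most $n_0/2$ further sites have $z_s=0$. \eop

\subsection{A two-layer realization}

A continuous function on $\R$ with finite limits at $\pm\infty$ can be approximated uniformly by a constant plus a finite linear combination of functions $\tanh(\alpha y+b)$. It suffices to smooth a fine staircase. Apply this to $\psi$ and to the summands of each $D_a$. Since $\psi$ is Lipschitz and $\cA$ is finite, we can make the resulting rule $\tilde\Phi$ satisfy
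\begin{equation}\label{approx}
|\tilde\Phi_s-\Phi_s|\le\tfrac12g^{-9}
\end{equation}
for all $m$ and all fields.

The hyperbolic tangents in the approximations of the $D_a$ are the units of a first layer. Those in the approximation of $\psi$, with one copy for each letter, are the units of a second layer. The total number $p$ of units is an absolute constant. The fields of the second layer are affine functions of the averaged outputs of the first. The value of $\tilde\Phi_s$ is an affine function of the outputs of the second layer, which we call the {\it readout}.

We now close the loop. Unit $i$ produces a sequence $X^i_n$, $n\in\Z$, and the readout is a sequence $Y_n\in\R^k$. The indices $n=lL+s$, $0\le s<L$, form {\it sweep} $l$. A bar denotes an average over earlier sweeps,
\[
\bar X_n=\frac1m\sum_{q=1}^mX_{n-3qL}.
\]
The first layer receives the field $\tilde K*\bar Y$, and the second layer reads the barred outputs of the first. The whole rule has the form
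\begin{equation}\label{net}
X^i_n=\tanh\Big(b_i+\sum_{j\ne i}(w^{ij}*\bar X^j)_n\Big),\qquad i=1,\dots,p .
\end{equation}
The kernels $w^{ij}_n$ vanish for $|n|\ge L$. Their convolution norms on $\ell^2(\Z)$, and the $|b_i|$, are bounded by an absolute constant $w_*$. Sweep $l$ depends only on the sweeps $l-3m-1,\dots,l-2$, which we call its {\it sources}.

We say that a sweep {\it follows} $z$ if two conditions hold. Its readout is near $z$, and its first-layer outputs are within $\varepsilon\sqrt L$ in norm of the exact response to some admissible field. Here $\varepsilon>0$ is a sufficiently small absolute constant.

\stmt{Lemma 5} {\it If the sources of a sweep follow $z$, and the sweep obeys (\ref{net}) up to an error of norm $\varepsilon\sqrt L$, then it follows $z$.}

\prf The field of the first layer is admissible by Lemma 4(a), which gives the second condition. Let $h^q$ be the admissible field attached to sweep $l-3q$. The second layer and the readout are Lipschitz at each site, with absolute constants. So the new readout is within $O(\varepsilon\sqrt L)$ of $\tilde\Phi(h^1,\dots,h^m)$. For small $\varepsilon$, equation (\ref{approx}) puts it within $g^{-9}\sqrt L$ of $\Phi(h^1,\dots,h^m)$. Lemma 4(b) completes the proof. \eop

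\section{Escape times of the perceptron}\label{escape}

\subsection{Folding the network into one weight vector}

We let the perceptron play the $p$ units in turn. Interleaving of sequences is a familiar device for neurons with memory \cite{ctt}, and whole networks have been folded into one delayed neuron by modulating its weights in time \cite{stelzer}. Our weights are constant, so each connection also acts at unintended times. We make these actions harmless by saturating all the unused times. The saturated pattern sustains itself and also supplies the biases.

Write $t=Pn+\rho$, with $P=4^{p+14}$, and call $\rho\in\Z/P\Z$ the {\it slot} of $t$. A sweep now lasts $T=PL$ steps. Put $r_i=4^i$ and
\[
R=\{r_1,\dots,r_{p+13}\},\qquad Q=\{r_{p+1},\dots,r_{p+13}\}.
\]
Unit $i\le p$ occupies slot $r_i$, that is, $X^i_n=O^{Pn+r_i}$. All the other slots are {\it idle}. Their intended output $\chi$ is $-1$ on $Q$ and $+1$ outside $R$.

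A sum of at most three elements of $R$ is less than $P$, and its base-4 digits determine the summands. This has two consequences modulo $P$.
\begin{enumerate}
\item[(R1)] The differences $r-r'$ of distinct elements of $R$ are all different.
\item[(R2)] If $\rho=r+r'-r''\notin R$ with $r,r',r''\in R$, then $\rho$ determines the unordered pair $\{r,r'\}$.
\end{enumerate}
For (R2), note that $r''$ differs from $r$ and $r'$. Comparing the digits of two representations then shows that they have the same $r''$ and the same pair.

A sweep is {\it clamped} if the sum of $|O^t-\chi|$ over its idle times is at most $\zeta L$. In the present time variable a bar means $\bar S^t=m^{-1}\sum_{q=1}^mS^{t-3qT}$. The next statement is deterministic.

\stmt{Lemma 6} {\it There are absolute constants $\zeta\in(0,\frac12)$ and $\delta\in(0,1)$ such that, for all $m$ and $L$, some weights $J_j$ supported on $2T<j<(3m+1)T$ have the following property. Suppose that $S=O+\eta$ with $|O|\le1$ on the sources of sweep $l$, that these sources are clamped, and that
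\begin{equation}\label{noise}
\|\bar\eta\|\le\delta\sqrt L\quad\text{on the union of the sweeps }l-1,\ l,\ l+1 .
\end{equation}
Then the sweep $l$ produced by (\ref{perc}) is clamped, and it obeys (\ref{net}) up to an error of norm $\varepsilon\sqrt L$.}

\prf Let $G$ be a large constant, and put $\zeta=G^{-3/2}$ and $\delta=G^{-2}$. The implied constants in this proof depend only on $p$ and $w_*$. We take
\begin{equation}\label{J}
J_j=\frac1m\sum_{q=1}^m(v+v')_{j-3qT},
\end{equation}
where the kernels $v,v'$ defined below vanish for $|j|\ge T$. The field of the perceptron is then $(v+v')*\bar S$.

On the sweeps $l-1,l,l+1$ write $\bar S=U+\Delta+\bar\eta$. Here $U$ equals $\bar O$ on the unit slots and $\chi$ on the idle ones. Thus $|U|\le1$, $|\Delta|\le2$, and $\sum|\Delta|\le\zeta L$ on each of the three sweeps.

{\it The connections.} Put $v_{Pn+r_i-r_j}=w^{ij}_n$ for distinct $i,j\le p$, and $v=0$ elsewhere. This is consistent by (R1), and convolution with $v$ has norm at most $p^2w_*$.

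At time $Pn+r_i$ the kernel $w^{i'j}$ reads the slot $r_i-r_{i'}+r_j$. By (R1) this is a unit slot only if $i'=i$. Otherwise the kernel reads a constant value of $U$. Hence
\begin{equation}\label{vU}
(v*U)^{Pn+r_i}=\sum_{j\ne i}(w^{ij}*\bar X^j)_n+c_i,\qquad|c_i|\le p^2w_* ,
\end{equation}
where $c_i$ depends only on the kernels.

{\it The clamp.} Put $v'_j=\gamma(j\bmod P)/L$ for $0\le j<T$, and $v'=0$ elsewhere. The function $\gamma$ is defined in three parts:
\begin{itemize}
\item $\gamma(r-r')=\gamma_r$ for $r\in R$ and $r'\in Q\setminus\{r\}$, with the $\gamma_r$ chosen below;
\item $\gamma=0$ on the rest of $R-R$, including $0$;
\item $\gamma=\gamma_*$ outside $R-R$, with $\gamma_*$ fixed by $\sum_\rho\gamma(\rho)=2G$.
\end{itemize}
At a time $t$ in slot $\rho$,
\begin{equation}\label{clock}
(v'*U)^t=2G-\sum_{r\in R}\gamma(\rho-r)(1-\mu_r),
\end{equation}
where $\mu_r\in[-1,1]$ is the mean of $U$ over the times in $(t-T,t]$ with slot $r$. In particular $\mu_r=-1$ on $Q$.

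For $\rho\in R$, by (R1), the right side is $2G-2|Q\setminus\{\rho\}|\gamma_\rho$, whatever the units do. We choose $\gamma_\rho$ to make it $-G$ for $\rho\in Q$, and $b_i-c_i$ for $\rho=r_i$, $i\le p$. For large $G$ all $|\gamma_r|\le G/8$. Since $P=4^{|R|+1}$, also $|\gamma_*|\le G/(4|R|)$.

For $\rho\notin R$, by (R2), at most two terms of (\ref{clock}) involve one of the $\gamma_r$. The right side is then at least $2G-4\cdot G/8-2|R||\gamma_*|\ge G$. Thus $\chi\,(v'*U)\ge G$ at all idle times. At the unit times, by (\ref{vU}), $(v+v')*U$ is exactly the field in (\ref{net}).

{\it The errors.} Let $\nu=(v+v')*(\Delta+\bar\eta)$. On sweep $l$ we have $\|v*\Delta\|=O(\sqrt{\zeta L})$, and $|v'*\Delta|\le2G\zeta$ at each time. Since $\sum|v'_j|\le PG$, the noise contributes $O(G\delta\sqrt L)$ in norm. Altogether
\[
\|\nu\|=O(G^{-1/2}\sqrt L).
\]
As $\tanh$ is 1-Lipschitz, the assertion about (\ref{net}) follows for large $G$.

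Finally, $\|v*U+\nu\|=O(\sqrt L)$ on sweep $l$. So $|v*U+\nu|>G/2$ at only $O(L/G^2)$ times. At every other idle time $|O^t-\chi|\le1-\tanh(G/2)\le2e^{-G}$. The total idle error is $O(L/G^2)$, which is at most $\zeta L$ for large $G$. \eop

\subsection{First passage analysis}

We now prove Theorem 1. Put $m=\lceil12P\sigma^2/\delta^2\rceil$, and let $L$ be the largest prime $\equiv1\pmod{2g}$ with $4mPL\le N$. If $N\ge C(1+\sigma^2)$ with $C$ large, the prime number theorem for arithmetic progressions gives
\begin{equation}\label{L}
L\ge\frac N{8mP},
\end{equation}
and $L$ is as large as required above. We use the weights (\ref{J}), padded with zeros. They do not depend on the stored word.

{\it The initial vectors.} Fix $z\in\cC$. Form one sweep as follows. The idle outputs equal $\chi$, the first layer responds exactly to the field $h=z$, and the second layer responds exactly to the first. This sweep is clamped, and it follows $z$ by Lemma 4(b) and (\ref{approx}). Repeat it over all $t<0$, with $\eta^t=0$ there. This defines $\vec S^0$. By Lemmas 5 and 6, all sweeps are clamped and follow $z$ for as long as (\ref{noise}) holds.

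{\it The noise.} The $3T$ values of $\bar\eta$ in (\ref{noise}) are averages over disjoint sets of times. They are independent centred Gaussians of variance at most $\sigma^2/m$, so $E\exp[m\|\bar\eta\|^2/(4\sigma^2)]\le2^{3T/2}$. By the choice of $m$ and (\ref{L}), the probability that (\ref{noise}) fails for a given $l$ is at most
\begin{equation}\label{fail}
2^{3T/2}\exp\Big(-\frac{m\delta^2L}{4\sigma^2}\Big)\le\exp\Big(-\frac{m\delta^2L}{8\sigma^2}\Big)\le\exp\Big(-\frac{c_1N}{\sigma^2}\Big),\qquad c_1=\frac{\delta^2}{64P}.
\end{equation}

{\it The regions.} Call a sweep with values in $[-1,1]$ a {\it $z$-sweep} if it is clamped and its readout satisfies $\|Y-z\|\le\sqrt{kL}/100$. These sweeps form a compact set. For large $g$ it contains every clamped sweep that follows $z$.

Since all delays exceed $2T$, the outputs $O^t,\dots,O^{t+T-1}$ are continuous functions of $\vec S^t$. Let $\Omega(z)$ be the set of input vectors for which these $T$ outputs form a segment of two concatenated $z$-sweeps. This set is closed.

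Suppose that an input vector lies in both $\Omega(z)$ and $\Omega(z')$. We first show that the two descriptions assign the same slots to the $T$ outputs. By (R1), a non-zero translate of $Q$ meets $R$ in at most one point. If the assignments differed, some $L$ times would therefore be idle with $\chi=-1$ in one description and with $\chi=+1$ in the other. This would give $2L\le4\zeta L$, which is false.

The two descriptions thus share the readouts at $L-1$ or more consecutive sites. On these sites, suitable cyclic shifts of $z$ and $z'$ are within $2\sqrt{2kL}/100$ of each other. If $z\ne z'$, property (iv) makes that distance at least $\sqrt{k(L/2-1)}/10$, which is larger. Hence the sets $\Omega(z)$ are disjoint.

{\it The exponents.} There are at least $e^{kL/3}$ regions. By (\ref{L}) and $m=O(1+\sigma^2)$, this is at least $\exp[cN/(1+\sigma^2)]$ for an absolute constant $c\le c_1/3$. The input vector stays in $\Omega(z)$ up to $t_*=\exp(cN/\sigma^2)$ if (\ref{noise}) holds for $0\le l\le t_*/T+1$. By (\ref{fail}), the probability of an earlier escape is at most
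\[
(t_*+2)\,e^{-3cN/\sigma^2}\le e^{-cN/\sigma^2}\le\tfrac14 ,
\]
provided that $C$ is large. This proves Theorem 1. \eop

\subsection{Parallel updating}

In the parallel scheme of \cite{pkk}, $N+1$ units on a ring are updated simultaneously, each with its own noise. The weight matrix depends only on $i-j$ modulo $N+1$ and has zero diagonal. We define meta-stable attractors by (\ref{life}), with the ring configuration as the state.

\stmt{Corollary 7} {\it Let $m$ be as above. The bounds of Theorem 1 hold for some such network whenever $N+1=3mPL$, with $L$ a sufficiently large prime $\equiv1\pmod{2g}$.}

\prf Use $S_i^{t+1}=\tanh(\sum_jJ_jS^t_{i-j})+\eta^t_i$, with the weights (\ref{J}) and indices modulo $3mT$. The diagonal vanishes, since $J_j=0$ when $P$ divides $j$. Start from $3m$ copies of the initial sweep.

Extend the ring periodically. Each new sweep is then computed from the old configuration by the formula treated in Lemmas 5 and 6. The spatial average $\bar\eta$ has period $3T$, so (\ref{noise}) is a single event at each time step, and (\ref{fail}) applies to it. Let $\Omega(z)$ consist of the states whose next outputs begin with a $z$-sweep. These sets are disjoint by (iv), and the final count is unchanged. \eop

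\section{Discussion}\label{disc}

We have shown that the number of attractors of a noisy perceptron and their lifetime can both be exponential in $N$. For fixed $\sigma\ge1$ and large $N$, both exponents are of order $N/\sigma^2$. By Proposition 2, hidden layers can improve them only by an absolute factor. For $\sigma<1$ the lifetime exponent is still of the optimal order, while the two bounds on $\ln M$ differ by a factor of order $\ln(1+\sigma^{-2})$.

The Gaussian law of the noise entered the construction only through (\ref{fail}). Any perturbation that satisfies (\ref{noise}), even an adversarial one, is tolerated forever. In particular, a change of the initial vector can be counted as noise at negative times, and $\|\bar\eta\|\le\|\eta\|/\sqrt m$ on any three consecutive sweeps. Without further noise, all orbits that start within $\delta\sqrt{mL}\ge\delta\sqrt{N/(8P)}$ of the initial vector of $z$ therefore remain in $\Omega(z)$.

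Our weight vectors are far from the weakly non-linear, two-component case of \cite{pkk}, and we make no claim about the escape law in that regime. They are also not a practical design, since the alphabet and the number of slots are enormous constants. Two natural problems remain. One is to find the best joint values of $N^{-1}\ln M$ and $N^{-1}\ln t_*$. The other is to decide whether a learning rule can produce weights for which both stay positive.

\begin{thebibliography}{99}
\bibitem{ekkk} E. Eisenstein, I. Kanter, D. A. Kessler and W. Kinzel, Phys. Rev. Lett. {\bf 74}, 6 (1995).
\bibitem{kkpe} I. Kanter, D. A. Kessler, A. Priel and E. Eisenstein, Phys. Rev. Lett. {\bf 75}, 2614 (1995).
\bibitem{pkk} A. Priel, I. Kanter and D. A. Kessler, {\it Noisy time series generation by feed-forward networks}, arXiv:cond-mat/9803267.
\bibitem{foss} J. Foss, A. Longtin, B. Mensour and J. Milton, Phys. Rev. Lett. {\bf 76}, 708 (1996).
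\bibitem{klinshov} V. Klinshov, L. L\"ucken, D. Shchapin, V. Nekorkin and S. Yanchuk, {\it Multistable jittering in oscillators with pulsatile delayed feedback}, arXiv:1502.01903.
\bibitem{ht} C. Hillar and N. M. Tran, {\it Robust exponential memory in Hopfield networks}, arXiv:1411.4625.
\bibitem{fst} I. Fiete, D. J. Schwab and N. M. Tran, {\it A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding}, arXiv:1407.6029.
\bibitem{cf} R. Chaudhuri and I. Fiete, {\it Associative content-addressable networks with exponentially many robust stable states}, arXiv:1704.02019.
\bibitem{taylor} M. G. Taylor, Bell Syst. Tech. J. {\bf 47}, 2299 (1968).
\bibitem{ss} M. Sipser and D. A. Spielman, IEEE Trans. Inf. Theory {\bf 42}, 1710 (1996).
\bibitem{ar} N. Alon and Y. Roichman, Random Struct. Algorithms {\bf 5}, 271 (1994).
\bibitem{gacs} P. G\'acs, J. Stat. Phys. {\bf 103}, 45 (2001).
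\bibitem{mh} J. Milnor and D. Husemoller, {\it Symmetric Bilinear Forms} (Springer, 1973), Chap.~II, \S9.
\bibitem{ban} W. Banaszczyk, Math. Ann. {\bf 296}, 625 (1993).
\bibitem{rsd} O. Regev and N. Stephens-Davidowitz, {\it An inequality for Gaussians on lattices}, SIAM J. Discrete Math. {\bf 31}, 749 (2017).
\bibitem{ctt} M. Cosnard, M. Tchuente and G. Tindo, Complex Systems {\bf 6}, 13 (1992).
\bibitem{stelzer} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer and S. Yanchuk, Nat. Commun. {\bf 12}, 5164 (2021).
\end{thebibliography}

\end{document}
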